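# The Cost of Controls in Random Coefficient Models: Minimax Estimation of the Marginal Slope Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random coefficient model $Y=B_0+B_1W$ the treatment $W$ is often exogenous only given controls. This paper asks how rich the controls can be before the marginal density of $B_1$ becomes harder to estimate, and before estimation becomes impossible. The controls define $d$ strata with unknown probabilities and propensities, and no restriction links one stratum to another. For bounded coefficients and a slope density of smoothness $s$, the minimax $L_2$-rate is determined up to constants for every $d$. The result covers bounded, Gaussian and other light-tailed treatments. Uniformly consistent estimation is possible if and only if $d=o(n\log n)$, which includes designs where the conditional densities cannot be learned. For $n/\log n\le d\le n\log n$ the rate is $(d/(n\log n))^{\min\{1,s/2\}}$. In this range neither full support of the treatment nor smoothness beyond two derivatives helps. One estimator attains all rates without knowing $d$, $s$ or the tail exponent of the treatment.

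## 1 Introduction

The random coefficient (RC) model
$$Y=B_0+B_1W$$
gives each individual a separate effect $B_1$ of a continuous treatment $W$. The density of $B_1$ shows how many individuals gain from treatment and whether the population splits into types. Most of the estimation theory assumes that $W$ is independent of $B=(B_0,B_1)$.

Martin (2022) weakens this to independence given a large set of controls $X$ and estimates the conditional RC density by machine learning. In his Section 6 he proposes to recover the marginal density by averaging the conditional estimates. He expects the average to share their slow rate, and he knows of no other estimator under conditional independence. This raises a question: **what do the controls really cost when only the marginal density is wanted?**

I answer the question for discrete controls with no further structure. The variable $X$ takes $d$ values, such as classrooms or the cells formed by many survey items. Let $L=\log n$, and let the treatment have tails $\exp(-|w|^r)$, where $r=\infty$ stands for bounded support. The minimax root mean integrated squared error has the following order.

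| Number of strata | Minimax rate |
|---|---|
| $d\le n/L$ | $\dfrac{d}{nL}+L^{-s}\Big(1+\log\dfrac{n}{dL}\Big)^{-s/r}$ |
| $n/L\le d\le nL$ | $\Big(\dfrac{d}{nL}\Big)^{\min\{1,s/2\}}$ |
| $d\ge nL$ | $1$ |

The marginal problem can thus be much easier than the conditional one. With $d=n$ equally likely strata, about a third of them are never sampled, and their conditional densities cannot be estimated. The marginal density can still be estimated at rate $L^{-\min\{1,s/2\}}$.

The estimator extrapolates conditional moments within strata. It uses signed weights to compensate for strata that are too small to permit the extrapolation. The lower bound rests on a new form of non-identification, in which two populations with different slope densities produce exactly the same law for any $k$ units from one stratum.

**Related literature.** Estimation under full independence goes back to Beran and Hall (1992) and Hoderlein, Klemelä and Mammen (2010). Holzmann and Meister (2020) find minimax rates for regressors with polynomial tails. Gaillac and Gautier (2022) treat bounded regressors, for which rates under finite smoothness are logarithmic. Breunig (2021) lets controls shift the coefficients additively. Botosaru and Powell (2026) study panels in which the correlated slope is constant within a unit, whereas here every member of a stratum has a separate slope. To my knowledge, no minimax rate for an RC density has been obtained with a growing number of unrestricted strata.

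The closest results concern the mean effect of a binary treatment. Zeng, Balakrishnan, Han and Kennedy (2024) prove the lower bound $n^{-1/2}+d/(n\log n)$ for its root mean squared error. Tan and Syrgkanis (2026) report an estimator that attains it. The present results show that the entire slope density has the same consistency threshold, and they determine the additional error caused by ill-posedness.

Several tools are borrowed:

- Gaining a factor $\log n$ by signed weights, and proving lower bounds by moment matching, come from the estimation of discrete functionals (Jiao, Venkat, Han and Weissman, 2015; Wu and Yang, 2016; Orlitsky, Suresh and Wu, 2016).
- A resolution of the form $\sqrt{\lambda\log n}$ also occurs for binomial mixtures with $\lambda\gtrsim\log n$ trials (Vinayak, Kong, Valiant and Kakade, 2019). Here it occurs for stratum sizes $\lambda\lesssim\log n$.
- The lower bound adapts the invisible functions of tomography (Smith, Solmon and Wagner, 1977), the incomplete polynomials of Lorentz (1977), and the cutoff functions in Hörmander (1983, Section 1.3).

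Section 2 sets up the model and studies identification from small groups. Section 3 constructs the estimator and Section 4 gives the minimax rate. Section 5 treats known propensities and continuous controls, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model Setup and Identification

The data are $n$ independent copies of $(X,W,Y)$, where $Y=B_0+B_1W$ and $X\in\{1,\dots,d\}$ has unknown probabilities $p_x\ge0$. Fix $s,\sigma>0$, $\epsilon\in(0,1)$ and $r\in(0,\infty]$. Let $\mu$ be the law with density proportional to $\exp(-|w/\sigma|^r)$. For $r=\infty$ this means the uniform law on $[-\sigma,\sigma]$, and $1/r=0$.

Write $\|\cdot\|$ for the norm of $L_2(\mathbb R)$ and $\|\cdot\|_{H^s}$ for the Sobolev norm. Fix a $C^\infty$ density $g$ that is supported in $[-1,1]$ and positive on $[-1/2,1/2]$, and a radius $R>\|g\|_{H^s}$.

**Assumption 1.** For every $x$:

(i) $B$ and $W$ are independent given $X=x$;

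(ii) $\mathbb P(W\in\cdot\mid X=x)\ge\epsilon\,\mu(\cdot)$;

(iii) given $X=x$, $B$ lies in $[-1,1]^2$ and $B_1$ has a density $f_x$ with $\|f_x\|_{H^s}\le R$.

Part (i) is Martin's exogeneity condition. Part (ii) is an overlap condition, and for $r<\infty$ it quantifies his full support condition. A conditionally normal treatment satisfies it with $r=2$ if the mean is bounded and the variance is bounded away from zero and infinity. Part (iii) requires no smoothness of the intercept.

Let $\mathcal P_d$ be the class of these models. The target is the marginal slope density
$$f=\sum_xp_xf_x .$$
Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the quantities fixed above.

Let $q_j$ be the polynomial of degree $j$ with $q_j(2\cos t)=\cos jt$. Put $\theta_{j,x}=\int q_jf_x$ and $\theta_j=\int q_jf$. The $\theta_{j,x}$ are the cosine coefficients of $2|\sin t|f_x(2\cos t)$, and the change of variable is a diffeomorphism near the support of this function. Hence
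$$\sum_{j\ge1}j^{2s}\theta_{j,x}^2\lesssim1. \tag{2.1}$$
For any square summable sequence $\vartheta$, Parseval's identity also gives
$$\|f_\vartheta-f\|^2\le\sum_{j\ge1}(\vartheta_j-\theta_j)^2,\qquad f_\vartheta(b):=\frac{1+2\sum_{j\ge1}\vartheta_jq_j(b)}{\pi\sqrt{4-b^2}}\,\mathbb 1\{|b|\le1\}. \tag{2.2}$$

As is well known, conditional moments in the RC model have a polynomial structure. For $w\neq0$,
$$\mathbf E[q_j(Y/W)\mid W=w,X=x]=M_{j,x}(1/w),\qquad M_{j,x}(v):=\mathbf E[q_j(B_1+vB_0)\mid X=x]. \tag{2.3}$$
The polynomial $M_{j,x}$ has degree at most $j$, and $M_{j,x}(0)=\theta_{j,x}$. So $j+1$ units from the *same* stratum suffice to extrapolate to $\theta_{j,x}$.

The first result shows that nothing substantially better can be done with small groups. Let $P_x$ be the law of $(W,Y)$ given $X=x$. Then
$$P^{(k)}=\sum_xp_xP_x^{\otimes k}$$
is the law of $k$ units drawn from one random, unlabelled stratum. Let $\Delta_k$ be the supremum of $\|f-\tilde f\|$ over all pairs of models in $\bigcup_d\mathcal P_d$ that have atomless treatment laws and the same $P^{(k)}$.

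**Proposition 2.1.** *For all $k\ge1$, $\Delta_k\asymp k^{-s}$.*

The order does not depend on $r$. Full support identifies $f_x$ from $P_x$, but it does not identify $f$ from groups of any fixed size.

## 3 Estimation of the Marginal Slope Density

### 3.1 Extrapolation within a Stratum

Set
$$K=\lfloor c_\sigma L\rfloor,\qquad c_\sigma=\frac1{16\log(400(1+2/\sigma))},\qquad J=\lfloor e^K\rfloor .$$
Any smaller positive constant may replace $c_\sigma$. For $1\le j\le J$ define
$$(k_j,w_j)=\begin{cases}(j+1,\ \sigma),&j<K,\\ (K,\ 36j/K),&j\ge K.\end{cases}$$
Coefficient $j$ is estimated from $k_j$ units with treatment in $[w_j/2,w_j]$. Low frequencies are extrapolated exactly. High frequencies use large treatments, for which $Y/W$ is already close to $B_1$.

Fix $j$, write $k=k_j$, and take a group of observations from one stratum. Divide $[1/w_j,2/w_j)$ into $4k$ equal intervals. The $2k$ odd-numbered intervals are called bins. Let $N_h$ count the observations with $1/W$ in bin $h$, and select one observation at random from each nonempty bin.

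For a set $S$ of at least $k$ nonempty bins, take the selected observations of its first $k$ bins. Let $I_S$ be the value at zero of the polynomial of degree less than $k$ through their points $(1/W,q_j(Y/W))$.

### 3.2 Correcting for Empty Bins

Discarding groups with too few nonempty bins would underweight small strata. To correct for this, put $\ell=L/(32k)$ and
$$a(N)=\frac{2(-4\ell)^NN!}{(2N+2)!}.$$
Then $a(0)=1$. If $N$ is Poisson with mean $z>0$, the power series of $\sin^2$ gives
$$\mathbf E\,a(N)=e^{-z}\,\frac{\sin^2\sqrt{\ell z}}{\ell z}\in\Big[0,\min\Big\{1,\frac1{\ell z}\Big\}\Big]. \tag{3.1}$$
In expectation, $a(N)$ therefore acts like the indicator of an empty bin in a sample about $\ell$ times larger. Define
$$Z_j=\sum_{S\subseteq\{1,\dots,2k\},\ |S|\ge k}\ I_S\prod_{h\in S}\big(1-a(N_h)\big)\prod_{h\notin S}a(N_h). \tag{3.2}$$
If $S$ contains an empty bin, its weight is zero and the term is omitted.

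**Estimation Procedure**

*Step 1:* Call the first $m=\lceil\sqrt n\rceil$ observations anchors. Draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n-m$, return $\hat f=0$.

*Step 2:* Assign each of the next $n'$ observations to an anchor chosen uniformly among those with the same value of $X$. Discard it if there is no such anchor.

*Step 3:* For $j\le J$, compute (3.2) on the observations assigned to anchor $i$ and call the result $Z_{ij}$.

*Step 4:* Put $\hat\theta_j=m^{-1}\sum_iZ_{ij}$ for $j\le J$ and $\hat\theta_j=0$ for $j>J$. Return $\hat f=f_{\hat\theta}$.

The procedure does not use $d$, $s$, $R$, $\epsilon$ or $r$. No sieve dimension has to be tuned, because the weights in (3.2) damp the frequencies that a stratum cannot resolve.

## 4 Asymptotic Analysis

The highest frequency that can be recovered from strata of expected size $\lambda$ turns out to have order
$$T(\lambda)=\begin{cases}\sqrt{\lambda L},&\lambda\le L,\\ L\,\big(1+\log(\lambda/L)\big)^{1/r},&\lambda>L.\end{cases}$$
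Define
$$\rho_{n,d}=\min\Big\{1,\ \frac d{nL}+T(n/d)^{-s}\Big\}.$$

**Theorem 4.1.** *There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $d\ge1$,*
$$\sup_{\mathcal P_d}\mathbf E\|\hat f-f\|^2\le C\rho_{n,d}^2 .$$

**Theorem 4.2.** *There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $d\ge1$ and every estimator $\tilde f$,*
$$\sup_{\mathcal P_d}\mathbf E\|\tilde f-f\|\ge c\,\rho_{n,d}.$$
*This remains true if every conditional law of $W$ must have a $\mu$-density between $\epsilon$ and $C(1+w^4)$, for a suitable constant $C$.*

The minimax mean integrated squared error therefore has order $\rho_{n,d}^2$. The next statement is read off from this formula.

**Corollary 4.3.**

*(i) Uniformly consistent estimation is possible if and only if $d=o(n\log n)$.*

*(ii) For $r=\infty$, the rate $L^{-s}$ of the model without controls is retained if and only if $d\lesssim n/L^{\max\{1,s-1\}}$.*

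*(iii) For $r<\infty$, the rate $L^{-s(1+1/r)}$ of the model without controls is retained if and only if $\log(n/d)\gtrsim\log n$.*

With a bounded treatment and $s\le2$, an average of $\log n$ observations per stratum thus makes the controls free in terms of rate. A Gaussian treatment allows a faster rate, but this advantage is lost much earlier. It requires many large treatment values within the same stratum.

The lower bound uses propensities proportional to $w^4+z$, with $z$ varying across strata. Applying $\partial_{b_1}^4+z\partial_{b_0}^4$ to a perturbation of the RC density produces the same factor $w^4+z$ in the law of $Y$ given $W=w$. Each stratum is perturbed by the operators belonging to all the *other* values of $z$. Its propensity supplies the missing factor, so the joint law of $(W,Y)$ is perturbed in the same way in every stratum. This makes exact moment matching possible.

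**Remark 4.1.** For $d\ge2n/L$ the proofs use only two properties of $\mu$: a finite fourth moment, and a density bounded away from zero on $[\sigma/2,\sigma]$. In this range both theorems therefore hold for every such $\mu$, including Student's $t$ with more than four degrees of freedom.

## 5 Known Propensities and Continuous Controls

The loss in Theorem 4.2 disappears in a stratified experiment.

**Corollary 5.1.** *If the conditional laws of $W$ given $X$ are known, a mean integrated squared error of order $L^{-2s(1+1/r)}$ is attainable for every $d$.*

It also disappears for continuous controls of fixed dimension, under an arbitrarily weak Hölder condition. No regularity of the propensity in $x$ is needed.

**Corollary 5.2.** *Let $X\in[0,1]^p$ and let Assumption 1 hold. Suppose that $x\mapsto\mathbb P(B\in\cdot\mid X=x)$ is Hölder continuous in total variation with a known exponent $\beta>0$. Then a mean integrated squared error of order $L^{-2s(1+1/r)}$ is attainable. The constant depends also on $p$, $\beta$ and the Hölder constant.*

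By Theorem 4.2 with $d=1$, this is the optimal order even when $W\sim\mu$ is fully independent of $B$.

## 6 Conclusion

The marginal slope density need not inherit the difficulty of the conditional densities. It can be estimated with more strata than observations, and the exact cost of $d$ unrestricted strata is given by $\rho_{n,d}$.

The results concern rates. The constants in the estimator are chosen for the proofs and are far too conservative for practical sample sizes. Unbounded coefficients and treatments without a fourth moment are not covered by the matching bounds. The lower bound also uses that the stratum probabilities are unknown.

## A Proof of Theorems

The proofs use three lemmas, which are stated and proved at the end. Throughout, $n$ is large and $\|\cdot\|_{TV}$ denotes the total mass of the absolute value of a signed measure.

**Proof of Proposition 2.1.** The $k$ treatment values are almost surely distinct and nonzero. For $j<k$, let $I$ be the value at zero of the polynomial of degree less than $k$ through the points $(1/W_h,q_j(Y_h/W_h))$. Given the treatments, $I$ is bounded, and (2.3) gives $\mathbf E[I\mid W_1,\dots,W_k,X]=\theta_{j,X}$. Hence
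$$\theta_j=\mathbf E\big[\mathbf E[I\mid W_1,\dots,W_k]\big]$$
is determined by $P^{(k)}$. Now (2.1) and (2.2) give $\Delta_k\lesssim k^{-s}$.

For the converse, apply Lemma A.2 with $\alpha=1$. Give stratum $i$ probability $|c_i|/4$. Let it have type $(i,\operatorname{sgn}c_i)$ in one model and type $(i,-\operatorname{sgn}c_i)$ in the other. The two laws $P^{(k)}$ differ by
$$\tfrac14\sum_ic_i\big(P_{i,+}^{\otimes k}-P_{i,-}^{\otimes k}\big)=0 .$$
The slope densities differ by $\frac12\sum_ic_i\xi_i\,\varphi$, whose norm is at least $\|\varphi\|/4\gtrsim k^{-s}$. ∎

**Proof of Theorem 4.1.** The event $n'>n-m$ contributes at most $Ce^{-cn}$ to the risk. We may therefore analyse the procedure on an infinite sample, where it never stops in Step 1.

Let $\mathcal A=(X_1,\dots,X_m)$ and let $m_i$ be the number of anchors in stratum $X_i$. By Poisson thinning, the groups are independent Poisson processes given $\mathcal A$. Group $i$ has intensity $\lambda_iP_{X_i}$, where $\lambda_i=np_{X_i}/(2m_i)$.

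Let $\gamma_{ij}$ be the factor of Lemma A.1 for group $i$, and put $\gamma_{ij}=1$ for $j>J$. Then
$$\hat\theta_j-\theta_j=\big(\hat\theta_j-\mathbf E[\hat\theta_j\mid\mathcal A]\big)+\Big(\frac1m\sum_i\theta_{j,X_i}-\theta_j\Big)+\varepsilon_j-\frac1m\sum_i\gamma_{ij}\theta_{j,X_i},$$
with $|\varepsilon_j|\le e^{-K}\mathbb 1\{j\le J\}$.

Summed over $j\ge1$, the mean squares of the first three terms are at most $Jn^{1/4}/m$, $C/m$ and $Je^{-2K}$. Since $J\le e^K\le n^{1/90}$, each is $O(n^{-c})$. By (2.1) and the triangle inequality, the $\ell_2$-norm of the last term is at most $CV$, where
$$V=\frac1m\sum_i\sup_{j\ge1}j^{-s}\gamma_{ij}\le1 .$$

Put $\lambda=n/d$ and $T=T(\lambda)$. As $\rho_{n,d}\ge L^{-C}$, by (2.2) it remains to prove
$$\mathbf EV^2\lesssim\big((\lambda L)^{-1}+T^{-s}\big)^2+n^{-c}. \tag{A.1}$$

Let $J_*=c_0T$, which is less than $J$, and let $\tau_j$ be as in Lemma A.1. For a small enough constant $c_0$, two properties hold. If $r=\infty$ or $\lambda\le L$, then $J_*<K$. Otherwise $\tau_j\ge(e\lambda/L)^{-1/4}$ for all $j\le J_*$. Define
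$$\Gamma=\max_{1\le j\le J_*}\frac{j^{-s}k_j^2}{L\tau_j},$$
with $\Gamma=0$ if $J_*<1$. Then $\Gamma\lesssim Ln^{1/4}$. Moreover,
$$\Gamma/\lambda\lesssim(\lambda L)^{-1}+T^{-s}. \tag{A.2}$$
To verify (A.2), consider the contribution of each index $j\le J_*$ to $\Gamma/\lambda$.

- If $j<K$ and $s\ge2$, it is $\lesssim j^{2-s}/(\lambda L)\le(\lambda L)^{-1}$.
- If $j<K$ and $s<2$, it is $\lesssim\min\{T,L\}^{2-s}/(\lambda L)$. This equals $T^{-s}$ for $\lambda\le L$, and equals $L^{-s}(L/\lambda)\lesssim T^{-s}$ for $\lambda>L$.
- If $j\ge K$, then $\lambda>L$ and it is $\lesssim L^{-s}(L/\lambda)^{3/4}\lesssim T^{-s}$.

By Lemma A.1, $V\lesssim T^{-s}+U+U'$, where
$$U=\frac1m\sum_i\min\Big\{1,\frac\Gamma{np_{X_i}}\Big\},\qquad U'=\frac1m\sum_i\min\Big\{1,\frac{\Gamma(m_i-1)}{np_{X_i}}\Big\}.$$
The summands of $U$ are independent, and $\mathbf E[1/p_X]\le d$. Thus $\mathbf EU^2\le(\Gamma/\lambda)^2+1/m$. Since $\mathbf E[m_i-1\mid X_i]\le mp_{X_i}$, we also have $\mathbf EU'^2\le\mathbf EU'\le\Gamma m/n\lesssim Ln^{-1/4}$. Together with (A.2) this proves (A.1). ∎

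**Proof of Theorem 4.2.** The classes $\mathcal P_d$ increase with $d$, so assume $d\le nL$. Let $1\le d'\le d$ and $\lambda_*\ge1/L$ satisfy $d'\lambda_*\le2n$, with equality if $d'=d$. We show that
$$\sup_{\mathcal P_d}\mathbf E\|\tilde f-f\|\gtrsim\frac{d'\lambda_*}{n}\,T(\lambda_*)^{-s}. \tag{A.3}$$

This implies the theorem. The choice $(d',\lambda_*)=(d,2n/d)$ gives the term $T(n/d)^{-s}$, because $T(2\lambda)\lesssim T(\lambda)$. For $d\ge2$, the choice $(d-1,1/L)$ gives the term $d/(nL)$. For $d=1$ that term is negligible.

*The priors.* If $\lambda_*\le L$, take $k$ and $\nu$ from Lemma A.3 and put $\alpha=1$. If $\lambda_*>L$, put $k=\lceil10L\rceil$, $\nu=\delta_{\lambda_*}$ and $\alpha=L/\lambda_*$. In both cases Lemma A.2 provides strata with $\|\varphi\|\gtrsim T(\lambda_*)^{-s}$.

For $x=1,\dots,d'$, draw $\lambda_x$ from $|\nu|/\|\nu\|_{TV}$ and $i_x$ from the probabilities $|c_i|/4$, all independently. Under hypothesis $\pm$, stratum $x$ has type $(i_x,\pm\varsigma_x)$, where
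$$\varsigma_x=\operatorname{sgn}\nu(\{\lambda_x\})\operatorname{sgn}c_{i_x}.$$
If $d'\lambda_*<2n$, add one stratum with $\lambda_x=2n-d'\lambda_*$, RC density $g\otimes g$ and treatment law $\mu$.

Put $\Lambda=\sum_x\lambda_x\ge2n$ and $p_x=\lambda_x/\Lambda$. Every model so obtained lies in $\mathcal P_d$ and satisfies the additional bound on the treatment density. Its slope density is
$$f=g+\Xi\varphi,\qquad\Xi=\pm\frac1\Lambda\sum_{x\le d'}\lambda_x\varsigma_x\xi_{i_x}\in[-1,1].$$
Consider the experiment in which each stratum $x$ independently yields a Poisson$(\lambda_x)$ number of observations. Let $Q_\pm$ be the laws of its data under the two priors.

*The hypotheses are indistinguishable.* Suppose $\lambda_*\le L$. On the event that a stratum $x\le d'$ yields $N$ observations, its two mixture laws differ by
$$\frac1{4\|\nu\|_{TV}}\Big(\int\frac{e^{-\lambda}\lambda^N}{N!}\,d\nu\Big)\sum_ic_i\big(P_{i,+}^{\otimes N}-P_{i,-}^{\otimes N}\big).$$
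This vanishes for $N\le k$ by Lemma A.2(ii). By Lemma A.3, the remaining terms have total norm at most $2n^{-10}$.

Suppose $\lambda_*>L$. In every stratum $x\le d'$, replace the part of the law with $W\notin\mathcal T$ by the common measure of Lemma A.2(iii). This changes $Q_\pm$ by at most $Cne^{-k}$. Afterwards the observations outside $\mathcal T$ carry no information. The number of observations in $\mathcal T$ is Poisson$(L)$, and it exceeds $k$ with probability at most $(eL/k)^k\le n^{-10}$. When it is at most $k$, the mixture laws agree by Lemma A.2(ii).

The strata are independent and $d'\le nL$. In both cases we obtain $\|Q_+-Q_-\|_{TV}\le n^{-2}$.

*The targets are separated.* Fix $x\le d'$ and put $\Lambda'=\Lambda-\lambda_x$. Lemma A.2(i) gives $\mathbf E[\xi_{i_x}\operatorname{sgn}c_{i_x}]\ge1/8$. The properties of $\nu$ give $1\le\|\nu\|_{TV}\le17/16$, $\mathbf E\Lambda\le5n/2$ and
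$$\int\frac\lambda{\Lambda'+\lambda}\,d\nu(\lambda)\ge\frac{3\lambda_*/4}{\Lambda'+\lambda_*}.$$
Since $\Lambda'+\lambda_*\le\Lambda$, Jensen's inequality yields
$$\mathbf E_+\Xi=-\mathbf E_-\Xi\ge d'\cdot\frac18\cdot\frac{16}{17}\cdot\frac{3\lambda_*/4}{5n/2}\ge\frac{d'\lambda_*}{30n}\ge\frac1{30nL}.$$

*Reduction.* With probability at least $1-e^{-cn}$, the Poisson experiment has $n$ or more observations. In that case select $n$ of them in random order. Given the model, they form an i.i.d. sample from it. Apply $\tilde f$, and let $\tilde\Xi$ be $\langle\tilde f-g,\varphi\rangle/\|\varphi\|^2$ truncated to $[-1,1]$. With fewer observations put $\tilde\Xi=0$. Then
$$\frac2{\|\varphi\|}\sup_{\mathcal P_d}\mathbf E\|\tilde f-f\|+2e^{-cn}\ge\mathbf E_+|\tilde\Xi-\Xi|+\mathbf E_-|\tilde\Xi-\Xi|\ge2\mathbf E_+\Xi-\|Q_+-Q_-\|_{TV}.$$
This proves (A.3). ∎

**Proof of Corollary 5.1.** Let $\Pi_x$ be the law of $W$ given $X=x$. Keep each observation with probability $\epsilon\,(d\mu/d\Pi_X)(W)$, which is at most one. Among the retained observations, $W$ has law $\mu$ and is independent of $B$, and $B$ has its population law. At least $\epsilon n/2$ observations are retained with probability at least $1-e^{-cn}$. On that event apply Theorem 4.1 with $d=1$, and otherwise return zero. ∎

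**Proof of Corollary 5.2.** Use $d\asymp\sqrt n$ equal cubes as strata. Parts (ii) and (iii) of Assumption 1 pass to mixtures. Part (i) enters the proof of Theorem 4.1 only through (2.3).

The law of $B$ given a cube, and its law given the cube and $W$, are both mixtures of conditional laws at points of that cube. They therefore differ by $O(n^{-\beta/(2p)})$ in total variation. By the bounds in the proof of Lemma A.1, this changes the mean of $I_S$ by at most
$$C\big(16e(1+2/\sigma)\big)^Kn^{-\beta/(2p)}.$$
After decreasing $c_\sigma$, this is at most $e^{-K}$. Lemma A.1 then holds with $2e^{-K}$ in place of $e^{-K}$, and the rest of the proof is unchanged. ∎

**Lemma A.1.** *Put $\tau_j=1$ for $j<K$. For $j\ge K$, put $\tau_j=\exp(-(w_j/\sigma)^r)$ if $r<\infty$ and $\tau_j=0$ if $r=\infty$. Let $Z_j$ be computed from a Poisson process with intensity $\lambda P_x$. Then $|Z_j|\le n^{1/8}$, and there is $\gamma_j\in[0,1]$ with*
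$$\big|\mathbf EZ_j-(1-\gamma_j)\theta_{j,x}\big|\le e^{-K},\qquad\tau_j\gamma_j\lesssim\frac{k_j^2}{\lambda L}.$$

**Proof.** Write $k=k_j$. The nodes $v_1<\dots<v_k$ of $I_S$ satisfy $0<v_h\le2/w_j$ and $|v_h-v_l|\ge|h-l|/(4kw_j)$. The absolute Lagrange weights at zero therefore sum to at most
$$\sum_{h=1}^k\frac{(8k)^{k-1}}{(h-1)!\,(k-h)!}=\frac{(16k)^{k-1}}{(k-1)!}\le(16e)^k .$$
In the bins, $|Y/W|\le1+2/w_j$. Hence $|q_j(Y/W)|\le(1+2/\sigma)^j$ for $j<K$, and $|q_j(Y/W)|\le1$ for $j\ge K$.

Since $(2N+1)\binom{2N}N\ge4^N$, we have $|a(N)|\le\ell^N/N!\le e^\ell$. It follows that
$$|Z_j|\le(3e^\ell)^{2k}\big(16e(1+2/\sigma)\big)^k\le n^{1/16}\big(400(1+2/\sigma)\big)^K\le n^{1/8}.$$

By (2.3), the mean of $I_S$ given the treatments is the interpolant of $M_{j,x}$ evaluated at zero. For $j<K$ this equals $\theta_{j,x}$.

For $j\ge K$, note that $\arccos(z/2)$ is analytic on $|z|\le7/4$ with derivative bounded by $2$. Hence $|q_j|\le e^{K/2}$ on the circle of radius $K/(4j)$ about any $b\in[-3/2,3/2]$. Cauchy's estimate gives $|q_j^{(K)}(b)|\le K!\,(4\sqrt e\,j/K)^K$. The same bound holds for $|M_{j,x}^{(K)}|$ on $[0,2/w_j]$. The interpolation error at zero is thus at most
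$$(4\sqrt e\,j/K)^K(2/w_j)^K=(8\sqrt e/36)^K\le e^{-K}.$$

Given the counts, the selected observations are independent draws from $P_x$ conditioned on their bins. Whenever all bins of $S$ are nonempty, the conditional mean of $I_S$ is therefore $\theta_{j,x}+\varepsilon_S$. Here $|\varepsilon_S|\le e^{-K}$, and $\varepsilon_S$ does not depend on the counts. The counts are independent. With $\bar a_h=\mathbf Ea(N_h)\in[0,1]$, we get
$$\mathbf EZ_j=\sum_{|S|\ge k}(\theta_{j,x}+\varepsilon_S)\prod_{h\in S}(1-\bar a_h)\prod_{h\notin S}\bar a_h .$$
The products are the probabilities of a random set that omits each bin $h$ independently with probability $\bar a_h$. Let $\gamma_j$ be the probability that more than $k$ bins are omitted. The first displayed claim follows, and Markov's inequality gives $\gamma_j\le2\max_h\bar a_h$.

Each bin corresponds to an interval of treatments in $[w_j/2,w_j]$ of length at least $w_j/(16k)$. Assumption 1(ii) therefore gives $\mathbf EN_h\gtrsim\lambda\tau_j/k$. Now (3.1) and $\ell=L/(32k)$ give the bound on $\gamma_j$. ∎

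**Lemma A.2.** *Let $k\ge1$, $\alpha\in(0,1]$ and $\omega=(1+\log(1/\alpha))^{1/r}$. Let $\mathcal T=\{|w|\ge t_\alpha\}$, where $t_\alpha\ge0$ is chosen so that $\mu(\mathcal T)=\alpha$. There are a function $\varphi$ with $\|\varphi\|\gtrsim(k\omega)^{-s}$, numbers $c_i\in\mathbb R$ and $\xi_i\in(0,1]$, and stratum types $(i,\pm)$ for $0\le i\le2k$, with the following properties.*

*Type $(i,\pm)$ satisfies Assumption 1 and has slope density $g\pm\xi_i\varphi$. Its treatment has a $\mu$-density between $\epsilon$ and $C(1+w^4)$. With $P_{i,\pm}$ denoting its law of $(W,Y)$:*

*(i) $\sum_i|c_i|=4$ and $\sum_ic_i\xi_i\ge1/2$.*

*(ii) The restriction $P^{\mathcal T}_{i,\pm}$ to $\{W\in\mathcal T\}$ has mass $\alpha$. For either sign and $0\le N\le k$, $\sum_ic_i(P^{\mathcal T}_{i,\pm})^{\otimes N}=0$.*

*(iii) The restrictions to $\{W\notin\mathcal T\}$ are within $Ce^{-k}$, in total variation, of one common measure of mass $1-\alpha$.*

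**Proof.** *Nodes and weights.* Let
$$F(t)=\Big|\frac1k\sum_{h=0}^{k-1}e^{\mathrm iht}\Big|^2 .$$
Give the point $\pi i/(2k)$, for $i\in\mathbb Z/4k\mathbb Z$, the weight $(-1)^iF(\pi i/(2k))$. The function $F$ has degree $k-1$ and constant coefficient $1/k$, so the absolute weights sum to $4$. The alternating sum over this grid annihilates trigonometric polynomials of degree less than $2k$. Hence the weights annihilate those of degree at most $k$.

Merge the points $i$ and $-i$, and call the resulting weights $c_0=1,c_1,\dots,c_{2k}$. Put
$$u_i=\frac{1-\epsilon}2\Big(\frac1{20k^2}+\sin^2\frac{\pi i}{4k}\Big),\qquad\xi_i=\frac{u_0}{u_i}.$$
Since $u_i$ is affine in $\cos(\pi i/(2k))$,
$$\sum_ic_iu_i^N=0\qquad(0\le N\le k). \tag{A.4}$$
From $\sin(\pi i/(4k))\ge i/(2k)$ we get $(i+1)^2/k^2\lesssim u_i\le1-\epsilon$, and $\xi_i\le1/6$ for $i\ge1$. Thus $\sum_ic_i\xi_i\ge1-3/6$, which proves (i).

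*Propensities.* For $r<\infty$ we have $\mu(|W|\ge t)\le C\exp(-(t/\sigma)^r/2)$. For every $r$ it follows that $t_\alpha\lesssim\omega$ and
$$\mu_4:=\mathbf E_\mu[W^4\mid W\in\mathcal T]=\int_0^1t_{\alpha v}^4\,dv\lesssim\omega^4 .$$
Let both types $(i,\pm)$ have the $\mu$-density
$$\pi_i(w)=1-u_i+u_iw^4/\mu_4\quad\text{on }\mathcal T,\qquad\pi_i(w)=1\quad\text{off }\mathcal T .$$
It gives $\mathcal T$ probability $\alpha$. It satisfies the stated bounds because $\mu_4\ge\mathbf E_\mu W^4$. On $\mathcal T$ we can write
$$\pi_i(w)=\frac{u_i}{\mu_4}(w^4+z_i),\qquad0<z_i:=\frac{\mu_4(1-u_i)}{u_i}\le\frac{C\omega^4k^2}{(i+1)^2}. \tag{A.5}$$

*A cutoff for the intercept.* Let $\psi$ be the convolution of a fixed $C^\infty$ density supported in $[-1/4,1/4]$ with the uniform densities on $[-h_l,h_l]$, where $h_l=1/(24\sqrt{lk})$ and $1\le l\le8k$. Since $\sum_lh_l<1/4$, $\psi$ is a density supported in $[-1/2,1/2]$. The derivative of the $l$-th uniform density has total variation $1/h_l$. Differentiating each of the first $4j$ uniform factors once gives
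$$\|\psi^{(4j)}\|_\infty\le C(24\sqrt k)^{4j}\sqrt{(4j)!}\le C(Ck^2)^j(2j)!\qquad(0\le j\le2k). \tag{A.6}$$

*An oscillation for the slope.* Let $s_0=\lceil s\rceil$ and $D=\lceil C_1k\omega\rceil$, where $C_1$ is a large constant. Define
$$\phi(\tfrac12\cos t)=\sin^{2s_0+1}(t)\cos(Dt)\qquad(0\le t\le\pi),$$
and $\phi=0$ outside $[-1/2,1/2]$. Then $\|\phi\|_\infty\le1$ and $\|\phi\|\gtrsim1$.

Since $d/db=-(2/\sin t)\,d/dt$, the derivative of order $l\le s_0$ is bounded by $CD^l\sin^{2s_0+1-2l}t$. Thus $\phi\in C^{s_0}(\mathbb R)$, and interpolation gives $\|\phi\|_{H^s}\lesssim D^s$. The substitution $b=\frac12\cos t$ shows that $\phi$ is orthogonal to all polynomials of degree less than $D-2s_0-2$.

Put $\phi_0=\phi$ and $\phi_{l+1}(b)=\int_{-\infty}^b\phi_l$. For large $C_1$ and $l\le8k$, integration by parts shows that $\phi_l$ is supported in $[-1/2,1/2]$ and orthogonal to all polynomials of degree at most $D/2$.

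By Jackson's theorem in $L_1$ (DeVore and Lorentz, 1993, Chapter 7), the indicator of any subinterval of $[-1/2,1/2]$ is within $C/D$ in $L_1[-1/2,1/2]$ of such a polynomial. Subtracting this polynomial in the integral that defines $\phi_{l+1}$ gives $\|\phi_{l+1}\|_\infty\le(C/D)\|\phi_l\|_\infty$. Hence
$$\|\phi_l\|_\infty\le(C/D)^l\qquad(0\le l\le8k). \tag{A.7}$$

*The perturbations.* Define
$$H_i=\prod_{l\ne i}\big(\partial_{b_1}^4+z_l\partial_{b_0}^4\big)(\psi\otimes\phi_{8k})=\sum_{j=0}^{2k}e_{ij}\,\psi^{(4j)}\otimes\phi_{4j},$$
where $e_{ij}$ is the $j$-th elementary symmetric function of $(z_l)_{l\ne i}$. By (A.5) and the product formula for $\sinh$,
$$e_{ij}\le\frac{(C\omega^4k^2)^j\,\pi^{2j}}{(2j+1)!}.$$
Together with (A.6) and (A.7), this gives
$$\|H_i\|_\infty\le C\sum_{j\ge0}(Ck\omega/D)^{4j}.$$
The constants $C$ do not depend on $C_1$, so $\|H_i\|_\infty\lesssim1$ for large $C_1$. Moreover $\int H_i\,db_0=\phi$, and $H_i$ integrates to zero.

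Let type $(i,\pm)$ have $B$ independent of $W$, with density
$$g\otimes g\pm\eta\,\xi_iH_i,\qquad\eta=c'D^{-s}.$$
For a small constant $c'>0$ this is a probability density satisfying Assumption 1(iii). Its slope density is $g\pm\xi_i\varphi$ with $\varphi=\eta\phi$, and $\|\varphi\|\gtrsim(k\omega)^{-s}$.

*Proof of (ii).* Write $\mathcal RG(y\mid w)=\int G(y-wb_1,b_1)\,db_1$. For compactly supported $G\in C^1$, integrating the $b_1$-derivative of the integrand gives $\mathcal R(\partial_{b_1}G)=w\,\mathcal R(\partial_{b_0}G)$. Therefore
$$\mathcal RH_i=\prod_{l\ne i}(w^4+z_l)\cdot\kappa,\qquad\kappa:=\mathcal R\big(\psi^{(8k)}\otimes\phi_{8k}\big). \tag{A.8}$$
By (A.5), the density of $P^{\mathcal T}_{i,\pm}$ with respect to $\mu(dw)\,dy$ on $\{w\in\mathcal T\}$ is
$$\Big(1-u_i+\frac{u_iw^4}{\mu_4}\Big)\mathcal R(g\otimes g)\ \pm\ \frac{\eta u_0}{\mu_4}\prod_{l=0}^{2k}(w^4+z_l)\cdot\kappa .$$
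The second term does not depend on $i$, so the density is affine in $u_i$. Its $N$-fold product is a polynomial of degree at most $N$ in $u_i$, and (A.4) proves (ii).

*Proof of (iii).* Off $\mathcal T$ we have $|w|\lesssim\omega$. Hence $w^4+z_l\le C\omega^4k^2/(l+1)^2$ for all $l\le2k$, and the product in (A.8) is at most
$$\frac{(C\omega^4k^2)^{2k}}{((2k)!)^2}\le(C\omega)^{8k}.$$
By (A.6) and (A.7), $\int|\kappa(y\mid w)|\,dy\le(Ck/D)^{8k}$. For large $C_1$ it follows that $\int|\mathcal RH_i(y\mid w)|\,dy\le e^{-k}$. The common measure is the restriction of $\mathcal R(g\otimes g)\,\mu(dw)\,dy$ to $\{w\notin\mathcal T\}$. ∎

**Lemma A.3.** *Let $1/L\le\lambda_*\le L$. There are an integer $1\le k\lesssim\sqrt{\lambda_*L}$ and a signed measure $\nu=\delta_{\lambda_*}+\nu'$, with $\nu'$ finitely supported in $[4\lambda_*,5L]$, such that*
$$\int\lambda\,d|\nu'|\le\frac{\lambda_*}4,\qquad\sum_{N>k}\Big|\int\frac{e^{-\lambda}\lambda^N}{N!}\,d\nu\Big|\le n^{-10}.$$

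**Proof.** Let $M=\lceil60L\rceil$. Let $y_0,\dots,y_M$ be the extreme points of the Chebyshev polynomial of degree $M$ for the interval $[4\lambda_*,4\lambda_*+L]$. Lagrange's formula gives weights $b_i$ with $P(\lambda_*)=\sum_ib_iP(y_i)$ for every polynomial $P$ of degree at most $M$.

These weights alternate in sign, because $\lambda_*$ lies outside the interval. Applying the formula to the Chebyshev polynomial itself gives
$$\sum_i|b_i|=\cosh\big(M\operatorname{arcosh}(1+6\lambda_*/L)\big)\le\exp\big(M\sqrt{12\lambda_*/L}\big).$$
Put
$$k=\big\lceil M\sqrt{12\lambda_*/L}\,\big\rceil+1,\qquad\nu'=-\sum_ib_i(\lambda_*/y_i)^{k+1}\delta_{y_i}.$$
Then $k\lesssim\sqrt{\lambda_*L}$, and
$$\int\lambda\,d|\nu'|\le\lambda_*4^{-k}\sum_i|b_i|\le\lambda_*/4 .$$
By construction, $\int\lambda^jd\nu=0$ for $k<j\le k+1+M$. Expanding $e^{-\lambda}$ and using $\|\nu\|_{TV}\le2$ gives
$$\sum_{N>k}\Big|\int\frac{e^{-\lambda}\lambda^N}{N!}\,d\nu\Big|\le\sum_{j>k}\frac{2^j}{j!}\Big|\int\lambda^jd\nu\Big|\le2\sum_{j>M}\Big(\frac{10eL}j\Big)^j\le2^{1-M}\le n^{-10}.$$
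∎
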